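\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{\bf The Detection Boundary for Multiple Predictive Regressions with Persistent Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how strong predictability must be before any test can detect it in a Gaussian regression on $K$ endogenous predictors of unknown persistence. Strength is measured by $-T\log(1-R^2)$, and the answer depends on the number $d$ of autoregressive roots through which the return shock feeds back into the predictors. For exogenous predictors the boundary is known to be of order $K^{1/2}$. We show that a single root raises it to $K^{3/4}$, and construct a test attaining this rate. When $\log K\ll d\ll K\ll T$ the boundary is $\pi Kd$, including the constant, and the least squares test with an enlarged critical value attains it. Thus the enlargement of test statistics in multiple predictive regressions reflects a lack of information that no correction can overcome. In a stable vector autoregression with $K\gg\sqrt T$, a return with $R^2$ near one can be indistinguishable from an unpredictable return.
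\end{abstract}

\section{Introduction}

Forecasting regressions for stock and bond returns often contain many persistent predictors whose innovations are correlated with the return. Liao, Li and Fan (2024) point out that the IVX test over-rejects more heavily as predictors are added. They call the mechanism the variance enlargement effect (VEE), and they correct the leading terms of an expansion in which the number $K$ of predictors is fixed.

Their analysis raises two questions that an expansion cannot settle. How large can the enlargement of a test statistic become? And could a better test remove it without losing power? We approach both through the minimax detection boundary: the smallest amount of predictability that a test with correct size can detect uniformly.

\subsection{Main Results and Contributions}

Let $\Delta=-T\log(1-R^2)$, where $R^2$ measures the true predictable component. Let $d$ be the order of the predictors' impulse response to the return shock. For AR(1) predictors, $d$ is the number of distinct roots among the endogenous ones.
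\begin{enumerate}
\item When $\log K\ll d\ll K$, the detection boundary for $\Delta$ is asymptotically
\begin{equation}\label{Lambda}
\Lambda=2dT\,\Gamma(K/T),\qquad \Gamma(\theta)=\log\tan\frac{\pi(1+\theta)}4 .
\end{equation}
For $K=o(T)$ this is $\pi Kd\,(1+o(1))$. Below $\Lambda$ no test improves on guessing in the worst case, and above it least squares succeeds. The same quantity is the largest null value of the likelihood ratio statistic. The worst-case enlargement over the $\chi^2_K$ approximation is therefore a factor $\pi d$.
\item With a single root the boundary is of exact order $K^{3/4}$. We attain it with a frequency domain test that does not estimate the root.
\item For every $d$ the boundary lies between constant multiples of $dK^{1-1/(4d)}$ and $dK$. This lower bound holds even if size is controlled only over the diagonal AR(1) model of Liao, Li and Fan (2024), with unrestricted innovation covariance and initial values.
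\end{enumerate}
The lower bounds cover all tests, including IVX, its corrections and the bootstrap. The upper bounds assume homoskedastic Gaussian errors. For $2\le d\ll\log K$ the bounds in item 3 do not match.

\subsection{Brief Literature Review}

The bias caused by feedback is analyzed by Stambaugh (1999). Optimal tests for one predictor are given by Jansson and Moreira (2006) and Elliott, M\"uller and Watson (2015). For fixed $K$, robust tests include those of Kostakis, Magdalinos and Stamatogiannis (2015), Liao, Li and Fan (2024), and Holberg and Ditlevsen (2023). The $K^{1/2}$ boundary for exogenous designs is classical; see Ingster, Tsybakov and Verzelen (2010).

Three strands of work with growing dimension are closest to ours. Mikusheva and S{\o}lvsten (2023) split the regressors into an exogenous part and a feedback part, as we do, and correct the bias of least squares when feedback lasts finitely many periods. Phillips (2002) shows that the Dickey--Fuller $t$-ratio diverges at rate $\sqrt K$ when $K$ trends are fitted, and Moon, Perron and Phillips (2007) find a fourth-root loss of local power in panels with incidental trends. These are precursors of our case $d=1$. Simchowitz et al.\ (2018) bound the least squares error in non-explosive linear systems in terms of log-determinants of Gramians, and we borrow their combination of small-ball estimates and nets. None of these papers gives a detection boundary for predictability under feedback.

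Section 2 introduces the model and bounds the least squares statistics. Section 3 gives the detection boundaries and the tests, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $1\le d\le K\le T/2$ and $d\le T/30$. Limits are taken as $K\to\infty$, with $d$ and $T$ depending on $K$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $\|A\|_F$ for the Frobenius norm, $Q$ for the $T\times T$ demeaning matrix, and TV for total variation distance.

\section{The Model and the Size of the Enlargement}

We observe $y_1,\dots,y_T$ and $x_0,\dots,x_T\in\mathbb R^K$, where
\begin{equation}\label{model}
y_t=\mu+x_{t-1}^\top\beta+u_t ,
\end{equation}
and test $H_0:\beta=0$.

\begin{assumption}\label{ass}
The $u_t$ are i.i.d.\ $\mathrm N(0,\sigma^2)$ and
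\[
x_t=\xi_t+\sum_{j=0}^{t-1}\psi_ju_{t-j},\qquad \sum_{j\ge0}\psi_jz^j=\frac{p(z)}{q(z)} .
\]
The process $(\xi_t)$ is independent of $(u_t)$ and otherwise arbitrary. The entries of $p$ are real polynomials of degree less than $d$. The real scalar polynomial $q$ has degree at most $d$ and no zero in $|z|<1$.
\end{assumption}

Let $\cP(K,d)$ be the class of these models. All of $\mu,\beta,\sigma,p,q$ and the law of $\xi$ are unknown. Let $\cP^+(K)\subset\cP(K,1)$ be the single-root class, in which $q(z)=1-\rho z$ for an unknown $\rho\in[0,1]$.

\begin{remark}
Suppose that $x_t=\nu+Ax_{t-1}+v_t$, where $x_0$ is fixed, $(u_t,v_t)$ is i.i.d.\ Gaussian, and $A$ has spectral radius at most one. Then Assumption \ref{ass} holds with $\psi_j=A^j\gamma$, where $\gamma=\operatorname{Cov}(v_t,u_t)/\sigma^2$, for any $d\ge\dim\operatorname{span}\{A^j\gamma:j\ge0\}$. Stationary, local-to-unity and cointegrated predictors are all covered. Through $\xi_t$ the assumption also allows trends, breaks and long memory.
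\end{remark}

Let $X$ have rows $x_{t-1}^\top$. The strength of predictability is defined by
\[
S=\frac{\|QX\beta\|^2}{\sigma^2},\qquad R^2=\frac S{T+S},\qquad \Delta=T\log(1+S/T).
\]
Since $X$ is random, so is $\Delta$. For a class $\cP$, the minimax risk at strength $\lambda$ is
\[
\mathcal R(\lambda;\cP)=\inf_\phi\Big\{\sup_{P\in\cP:\ \beta=0}\E_P\phi+\sup_{P\in\cP}\E_P\big[(1-\phi)1\{\Delta\ge\lambda\}\big]\Big\},
\]
where $\phi$ ranges over all randomized tests. A test that ignores the data has risk at most one.

Let $\RSS$ be the residual sum of squares of (\ref{model}), and put
\[
\LR=T\log\frac{\|Qy\|^2}{\RSS},\qquad \ell=T\log\frac{\|u\|^2}{\RSS}.
\]
Under $H_0$ we have $\LR\le\ell$. More generally, the Wald statistic for any true linear restriction is at most $T(e^{\ell/T}-1)$, because the restricted sum of squares is at most $\|u\|^2$.

\begin{thm}\label{upper}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $P\in\cP(K,d)$,
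\[
P\Big(\ell>\Lambda+\varepsilon Kd+C_\varepsilon\big\{d^2\log(2K/d)+K\log(2d)\big\}\Big)\le Ce^{-K}.
\]
In particular, $P(\ell>C_1Kd)\le Ce^{-K}$ for an absolute constant $C_1$.
\end{thm}

The term in braces is $o(Kd)$ whenever $d\to\infty$ and $d/K\to0$. The bound does not involve the location of the roots or any condition number.

\section{The Detection Boundary}

\subsection{A Limit for All Tests}

Theorem \ref{upper} concerns one statistic, and one might hope to do better with another. The next result limits what can be gained.

\begin{thm}\label{lower}
In each case below there are a model $P_0\in\cP(K,d)$ with $\beta=0$ and a mixture $\bar P$ of models in $\cP(K,d)$ with the stated properties.
\begin{enumerate}
\item[(a)] If $d/\log K\to\infty$ and $d/K\to0$, then $\mathrm{TV}(P_0,\bar P)\to0$ and $\Delta\ge(1-o_p(1))\Lambda$ under $\bar P$.
\item[(b)] For any $d$ and any sequence $\delta\in[K^{-1/2},1]$,
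\[
\mathrm{TV}(P_0,\bar P)\le C\delta^2+o(1),\qquad \bar P\big(\Delta\ge c_0\,\delta^{1/d}\,dK^{1-1/(4d)}\big)\to1 .
\]
Under $P_0$ the predictors satisfy $x_{i,t}=\rho_ix_{i,t-1}+v_{i,t}$, with $0<\rho_i<1$, fixed initial values, and i.i.d.\ nonsingular Gaussian $(u_t,v_t)$. Under each component of $\bar P$ they follow a stable Gaussian VAR(1). If $d=1$, all these models belong to $\cP^+(K)$.
\end{enumerate}
\end{thm}

The construction uses negative feedback to remove almost all of the return shock at about $K$ low frequencies. The exogenous predictors refill those frequencies, so that the return looks like white noise. Suppression at some frequencies must be paid for by amplification at the others; this is the conservation law of Bode (1945). The return consequently has a larger variance than its shock, and the difference is predictable. A Chebyshev filter makes that difference asymptotically as large as $d$ roots permit.

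\subsection{The Sharp Boundary with Many Roots}

\begin{thm}\label{main}
\begin{enumerate}
\item[(a)] Let $d/\log K\to\infty$ and $d/K\to0$. For every $\varepsilon\in(0,1)$,
\[
\mathcal R\big((1-\varepsilon)\Lambda;\cP(K,d)\big)\to1,\qquad \mathcal R\big((1+\varepsilon)\Lambda;\cP(K,d)\big)\to0 .
\]
The second limit is attained by rejecting when $\LR>(1+\varepsilon/2)\Lambda$.
\item[(b)] If $d\ge\log K$, then $\mathcal R(c_0Kd;\cP)\to1$ and $\mathcal R(CKd;\cP)\to0$, both for $\cP=\cP(K,d)$ and for its subclass of Gaussian VAR(1) predictors.
\end{enumerate}
\end{thm}

Part (b) with $d=K$ describes the unrestricted non-explosive VAR(1). If $K^2/T\to0$, every fixed $R^2>0$ is uniformly detectable. If $K^2/T\to\infty$, no fixed $R^2<1$ is.

The constant in part (a) also governs marginal tests.

\begin{cor}\label{tratio}
Assume the conditions of Theorem \ref{main}(a) and $Kd/T\to0$. Uniformly over $\cP(K,d)$, all least squares Wald statistics for true restrictions are at most $(1+o_p(1))\pi Kd$. For some sequence of models with $\beta=0$, the joint Wald statistic and the squared $t$-ratio of $\beta_1$ both equal $(1+o_p(1))\pi Kd$.
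\end{cor}

\subsection{A Rate-Optimal Test with a Single Root}

For $d=1$, Theorem \ref{upper} leads to detection at order $K$, while Theorem \ref{lower} excludes only strengths below $K^{3/4}$. We close this gap by shifting the phase of $y$ at high frequencies. For a suitable amount of shift, the transformed return is orthogonal in mean to the feedback. That amount is unknown, but the restriction $\rho\le1$ confines it to an observable interval.

For $-T/2<j\le T/2$, let $\omega_j=2\pi j/T$, $w_j=2T\sin(\pi|j|/T)$ and $\mathbf e_j=T^{-1/2}(e^{-\mathrm i\omega_jt})_{t=1}^T$. The symbol of a circulant matrix is its eigenvalue on $\mathbf e_j$. Let $\Pi_N$ be the projection on the frequencies $|j|\le N$. For a projection $M$, write $M_j=\mathbf e_j^*M\mathbf e_j$. In Algorithm \ref{alg}, $l$ is a sufficiently large absolute constant that is a power of two, and $b$ is a threshold.

\begin{algorithm}[H]
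\caption{Test of $H_0:\beta=0$ with a single unknown root}\label{alg}
\begin{algorithmic}[1]
\State Reject if $\LR>C_1K$.
\State Put $\hat\sigma^2=\|Qy\|^2/(T-1)$ and $U_N=\|\Pi_NQy\|^2-2N\hat\sigma^2$. Reject if $|U_N|>b\hat\sigma^2N/\sqrt K$ for some $N\in\{K,2K,4K,\dots\}$ with $N\le T/4$.
\State Let $M$ project on the orthogonal complement of the columns of $X$ and $\Pi_K$. For $n\in\{lK,l^3K\}$, let $W$ be the real circulant with symbol $\mathrm in/(T\sin\omega_j)$ on $n<|j|\le T/4$ and zero elsewhere. Define
\begin{gather*}
A(\kappa)=Q-(I+\kappa W)^\top M(I+\kappa W)+2\kappa^2W^\top W,\\
Z_n(\kappa)=y^\top A(\kappa)y-\hat\sigma^2\tr A(\kappa),\qquad
\hat\kappa_n=\Big(2n\sum_{n<|j|\le T/4}M_j/w_j^2\Big)^{-1}.
\end{gather*}
\State Reject if $\min_{|\kappa|\le\hat\kappa_n}Z_n(\kappa)>b\hat\sigma^2\sqrt K$ for either value of $n$. Otherwise accept.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{single}
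Let $K\le T^{2/3}$. If $\lambda/K^{3/4}\to0$, then $\mathcal R(\lambda;\cP^+(K))\to1$. If $\lambda/K^{3/4}\to\infty$, then $\mathcal R(\lambda;\cP^+(K))\to0$. Algorithm \ref{alg} attains the second limit whenever $b\to\infty$ and $b=o\{\min(\lambda,K)^2/K^{3/2}\}$.
\end{thm}

\section{Conclusion}

Persistent feedback raises the amount of predictability needed for uniform detection from order $K^{1/2}$ to order $K^{3/4}$ with one root, and to $\pi Kd$ with many. A correction of a test statistic can restore its size, but cannot move these boundaries.

These are worst-case asymptotic results. The least favorable designs contain smooth, nearly deterministic predictors, and a particular data set may be more informative. We have not calibrated the constants for small samples. The exact rate for $2\le d\ll\log K$, and upper bounds under conditional heteroskedasticity, remain open.

\appendix
\setcounter{equation}{0}
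\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}

Symbols introduced inside a proof are local to it. Integrals and measures on the unit circle $\mathbb T$ refer to normalized arc length. Since $\Gamma(\theta)=\int_0^{\pi\theta/2}\sec s\,ds$, we have $\pi/2\le\Gamma'\le C$ on $[0,0.9]$, and hence $\Lambda\asymp Kd$.

Let $L$ be the $T\times T$ lower shift matrix and $L_\circ$ the cyclic shift. Suppose that $h=p/q$, where $\deg p,\deg q\le d$ and $q$ has no zero in $|z|\le1$. The matrix
\[
q(L)\{h(L)-h(L_\circ)\}=p(L)-p(L_\circ)+\{q(L_\circ)-q(L)\}h(L_\circ)
\]
vanishes below row $d$. Therefore
\begin{equation}\label{rank}
\operatorname{range}\{h(L)-h(L_\circ)\}\subset\mathcal B_q:=q(L)^{-1}(\mathbb R^d\times\{0\}).
\end{equation}

We use three facts about $u\sim\mathrm N(0,I)$. First, $\operatorname{Var}(u^\top Au)\le2\|A\|_F^2$. Second, $P(u^\top Au>2\tr A+3x\|A\|)\le e^{-x}$ for positive semidefinite $A$ (Laurent and Massart, 2000). Third, $P(Y\le\delta\E Y)\le C\sqrt\delta$ for every nonzero nonnegative quadratic polynomial $Y$ in $u$ (Carbery and Wright, 2001).

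The first lemma is a Remez-type inequality for rational functions. For the polynomial inequality on the circle, see Tikhonov and Yuditskii (2020).

\begin{lemma}\label{remez}
Let $0<\eta\le\theta\le0.9$. Let $g$ be a ratio of polynomials of degree at most $d$, with no pole in $|z|<e^\eta$. If $\{z\in\mathbb T:|g(z)|>1\}$ has measure at most $\theta$, then
\[
\int_{\mathbb T}\log^+|g|\le d\,\Gamma(\theta),\qquad \max_{\mathbb T}|g|\le(C\theta/\eta)^d .
\]
\end{lemma}

\begin{proof}
Let $F=\{z\in\mathbb T:|g(z)|\le1\}$. We may assume $F\ne\mathbb T$. Let $\Omega$ be the complement of $F$ in the Riemann sphere. The function
\[
w(z)=\int_F\frac{\zeta+z}{\zeta-z}\,\frac{|d\zeta|}{2\pi}
\]
is holomorphic on $\Omega$. Its real part lies in $(0,1)$ inside the disc, lies in $(-1,0)$ outside, and vanishes on $\mathbb T\setminus F$. Also $w(0)\ge1-\theta$. For each of the at most $d$ poles $p$ of $g$, counted with multiplicity and including infinity, put
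\[
b_p(z)=\frac{\sin[\pi\{w(z)-w(p)\}/4]}{\cos[\pi\{w(z)+\overline{w(p)}\}/4]} .
\]
With $\alpha_1=\pi\re w(z)/4$, $\alpha_2=-\pi\re w(p)/4$ and $s=\pi\operatorname{Im}\{w(z)-w(p)\}/4$,
\[
|b_p(z)|^2=\frac{\sin^2(\alpha_1+\alpha_2)+\sinh^2s}{\cos^2(\alpha_1-\alpha_2)+\sinh^2s}<1,
\]
since the denominator exceeds the numerator by $\cos2\alpha_1\cos2\alpha_2$. For $z\in\Omega$ with $|z|\le1$ it follows that
\begin{equation}\label{blaschke}
|b_p(z)|\ge\frac{\tan\alpha_1+\tan\alpha_2}{1+\tan\alpha_1\tan\alpha_2}\ge\max(\tan\alpha_1,\tan\alpha_2).
\end{equation}
The function $g\prod_pb_p$ is holomorphic on $\Omega$, and its modulus has limit superior at most one on $F$. By the maximum principle, $\log^+|g|\le-\sum_p\log|b_p|$ on $\Omega$.

The right side is harmonic in the disc. By (\ref{blaschke}), its value at zero is at most $-d\log\tan\{\pi(1-\theta)/4\}=d\Gamma(\theta)$. Averaging over circles with radius tending to one gives the first claim.

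Next, $-\re w(p)$ is the Poisson measure of $F$ from the point $1/\bar p$, whose modulus is at most $e^{-\eta}$. By the minimum principle it suffices to bound this measure from points of modulus $e^{-\eta}$. There the Poisson kernel is at least $c_0\eta/\theta^2$ on an arc of measure $\theta/0.95$, and this arc meets $F$ in measure at least $\theta/19$. Hence $\alpha_2\ge c_0\eta/\theta$, and (\ref{blaschke}) on $\mathbb T\setminus F$ gives the second claim.
\end{proof}

\begin{lemma}\label{sv}
Let $h\ne0$ be a ratio of polynomials of degree at most $d$, with no pole in $|z|<1$, and let $s_j=s_j(h(L))$. If $0<a\le d\le m$ and $m+2d\le0.9T$, then $s_1\le(Cm/a)^ds_m$ and
\[
\sum_{j\le m}\log\frac{s_j}{s_m}\le dT\,\Gamma\Big(\frac{m+2d}T\Big)+2am+2d^2\log\frac{Cm}a .
\]
\end{lemma}

\begin{proof}
Put $g(z)=h(e^{-a/T}z)$. Then $g(L)=Dh(L)D^{-1}$ with $D=\operatorname{diag}(e^{-at/T})$, so corresponding singular values of $g(L)$ and $h(L)$ differ by a factor of at most $e^a$. The singular values of $g(L_\circ)$ are the numbers $|g(e^{\mathrm i\omega_j})|$. For each $s\ge0$, the set $\{|g|>s\}\subset\mathbb T$ is the positivity set of a trigonometric polynomial of degree at most $d$, so it consists of at most $d$ arcs. Together with (\ref{rank}) and interlacing, this gives
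\begin{equation}\label{count}
\big|\#\{j:s_j(g(L))>s\}-T\operatorname{meas}\{|g|>s\}\big|\le2d .
\end{equation}
Taking $s=0$ shows that $s_m(g(L))>0$. Scale $g$ so that this singular value is one. Lemma \ref{remez} then applies with $\theta=(m+2d)/T$ and $\eta=a/T$. It yields $s_1(g(L))\le\max_{\mathbb T}|g|\le(Cm/a)^d$, which proves the first claim because $a\le d$. For the second, integrate (\ref{count}) against $ds/s$ over $[1,(Cm/a)^d]$, apply Lemma \ref{remez}, and return to $h(L)$ at a cost of $2am$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\sigma=1$ and $\varepsilon\le1/4$, and condition on $\xi$. Let $\mathcal X$ be a subspace of dimension $k=K+1$ containing the constant vector and the exogenous parts of the columns of $X$. Let $M$ project on $\mathcal X^\perp$. Define
\[
\mathcal H=\{p(L)q(L)^{-1}:p\text{ a real polynomial of degree at most }d\}.
\]
This space has dimension $d+1$ and contains $I$. Each $B\in\mathcal H$ is lower triangular with a constant diagonal entry, denoted by $b(B)$. Each column of $X$ lies in $\mathcal X+Hu$ for some $H\in\mathcal H$ with $b(H)=0$. Hence
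\[
\ell\le\ell^*:=\max_{B\in\mathcal H:\ b(B)=1}T\log\frac{\|u\|^2}{\|MBu\|^2}.
\]

\emph{Step 1: a uniform lower bound.} Put $r=\lceil\varepsilon K\rceil+4d$, $m=k+r$ and $a=\varepsilon d$. These satisfy the conditions of Lemma \ref{sv}. Define
\[
\nu(H)^2=rs_m(H)^2+\sum_{j>m}s_j(H)^2,\qquad \Upsilon=(C_\varepsilon K/d)^d .
\]
For $C_\varepsilon$ large enough, Lemma \ref{sv} gives $\|H\|_F\le\Upsilon\nu(H)$ on $\mathcal H$. Moreover $\Upsilon$ exceeds any prescribed multiple of $K$. In particular $\nu$, which is $\sqrt r$-Lipschitz in the Frobenius norm, is $\Upsilon$-Lipschitz. Outside an event of probability $Ce^{-K}$,
\begin{equation}\label{good}
c_0T\le\|u\|^2\le CT,\qquad \|Hu\|\le\Upsilon\|H\|_F\quad\text{for all }H\in\mathcal H .
\end{equation}
For the last bound, apply the upper tail inequality to $\sum_i\|H_iu\|^2$, where $(H_i)$ is an orthonormal basis of $\mathcal H$.

Fix $H\ne0$. Since $s_j(MH)\ge s_{j+k}(H)$, the variable $\|MHu\|^2$ dominates a weighted sum of independent $\chi_1^2$ variables whose weights sum to $\nu(H)^2$ and are each at most $\nu(H)^2/r$. By concavity of the logarithm,
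\[
\E e^{-t\|MHu\|^2}\le\{1+2t\nu(H)^2/r\}^{-r/2}.
\]
Taking $t=r/\{2\delta^2\nu(H)^2\}$ gives $P\{\|MHu\|\le\delta\nu(H)\}\le(e\delta^2)^{r/2}$.

Apply this on a $\delta/(4\Upsilon^2)$-net of the unit sphere of $\mathcal H$ with at most $(12\Upsilon^2/\delta)^{d+1}$ points, where
\[
\log(1/\delta)=1+2\{K+(d+1)\log(12\Upsilon^2)\}/r .
\]
Because $r\ge2(d+1)$, the total failure probability is at most $e^{-K}$. On the unit sphere $\nu\ge1/\Upsilon$, so the Lipschitz bound and (\ref{good}) extend the estimate from the net to
\begin{equation}\label{small}
\|MHu\|\ge\delta\nu(H)/2\quad\text{for all }H\in\mathcal H .
\end{equation}
In particular $\ell^*<\infty$. Note that $K\log(1/\delta)\le C_\varepsilon(K+d\log\Upsilon)$.

\emph{Step 2: a determinant bound.} Fix $B\in\mathcal H$ with $b(B)\ne0$. Let $\Pi$ be the orthogonal projection on $B^{-1}\mathcal X$, and put $A=B^\top MB+\Pi$. Then
\[
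\det A=\prod_{j\le T-k}s_j(MB)^2\ge\prod_{j>k}s_j(B)^2=b(B)^{2T}\prod_{j\le k}s_j(B)^{-2}.
\]
Polar coordinates give $\E(u^\top u/u^\top Au)^{T/2}=(\det A)^{-1/2}$. Thus, with probability at least $1-2e^{-x}$,
\begin{equation}\label{det}
T\log\frac{b(B)^2\|u\|^2}{\|MBu\|^2+\|\Pi u\|^2}\le2\sum_{j\le k}\log s_j(B)+2x,\qquad \|\Pi u\|^2\le2k+3x .
\end{equation}
Take a maximal $\Upsilon^{-1}$-separated subset of $\mathcal H$. At most $(3\cdot2^i)^{d+1}$ of its points lie within $2^i/\Upsilon$ of $I$. A union bound therefore gives (\ref{det}) at all its points with $b(B)\ne0$, outside an event of probability $2e^{-K}$, with
\[
x=x(B)=K+(d+2)\log\{6(1+\Upsilon\|B-I\|_F)\}.
\]

\emph{Step 3: the maximizer.} Let $\hat B$ attain $\ell^*$. Put $\varrho=e^{-\ell^*/(2T)}\le1$, $\tilde B=\hat B/\varrho$ and $\tilde H=\tilde B-I$. By the normal equations, $M\hat Bu$ is orthogonal to $MHu$ whenever $b(H)=0$. Hence $\|M\tilde Bu\|=\|u\|$ and $\langle M\tilde Bu,Mu\rangle=\varrho\|u\|^2$. It follows that
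\[
\|M\tilde Hu\|^2\le2(1-\varrho)\|u\|^2\le C\ell^* .
\]
By (\ref{small}),
\begin{equation}\label{apriori}
s_m(\tilde H)\le C_\varepsilon\sqrt{\ell^*/K}/\delta,\qquad \|\tilde H\|_F\le C\Upsilon\sqrt{\ell^*}/\delta .
\end{equation}

Choose a point $B$ of the separated set within $1/\Upsilon$ of $\tilde B$, and write $b=b(B)$. Then $b\ge1/(2\varrho)$. The vector $M(B-b\hat B)u$ is the component of $M(B-\tilde B)u$ orthogonal to $M\hat Bu$, so by (\ref{good}) its norm is at most one. Consequently
\[
\|MBu\|^2\le b^2\|M\hat Bu\|^2+1,\qquad b^2\|M\hat Bu\|^2\ge\|u\|^2/4\ge c_0T .
\]
Substitution in (\ref{det}) gives $\ell^*\le2\sum_{j\le k}\log s_j(B)+Cx(B)$.

We may assume $\ell^*>0$, so that $\tilde H\ne0$. For $j\le k$,
\[
s_j(B)\le2+s_j(\tilde H)\le\{2+s_m(\tilde H)\}\,s_j(\tilde H)/s_m(\tilde H).
\]
Lemma \ref{sv}, (\ref{apriori}) and the bounds on $\delta$ and $\Upsilon$ now yield
\[
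\ell^*\le\Lambda+C\varepsilon Kd+C_\varepsilon\{d^2\log(2K/d)+K\log(2+\ell^*/K)\}.
\]
This implies $\ell^*\le C_\varepsilon Kd$. Insert that bound in the last logarithm and rescale $\varepsilon$.
\end{proof}

\begin{lemma}\label{power}
Let $d\le K'\le K$ and $K'\to\infty$. With probability tending to one, uniformly over $\cP(K,d)$,
\[
\LR\ge(1-o(1))\Delta-C\sqrt{K'd\,\Delta}.
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$ and $f=QX\beta$, and assume $f\ne0$. Let $\ell_1$ be the value of $\ell$ in the regression on the single predictor $\beta^\top x_{t-1}$. Adding $K'-1$ zero predictors and applying Theorem \ref{upper} gives $\ell_1\le C_1K'd$ with probability tending to one. Since $f$ lies in the span of the constant and that predictor,
\[
(f^\top u)^2\le S\|u\|^2(1-e^{-\ell_1/T})\le Sv\ell_1,\qquad v=\|u\|^2/T\xrightarrow{p}1 .
\]
Put $t=(1-2\sqrt{v\ell_1/S})/v$. We have $\RSS\le\|Qu\|^2\le\|u\|^2$ and $\|Qy\|^2=\|Qu\|^2+2f^\top u+S$. If $t>0$, these give $\LR\ge T\log(1+tS/T)\ge\min(t,1)\Delta$. The last bound is trivial if $t\le0$. Finally use $S\ge\Delta$.
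\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: the filter.} Take $a\in(0,1]$ and an integer $1\le J\le K/2$. Put $\theta=2(J+1)/T$, $\alpha=\pi\theta/2$ and, for $z=e^{\mathrm i\omega}$,
\[
v=\tan\alpha\,|\cot(\omega/2)|,\qquad V=v\,\mathrm T_{d-1}(v),
\]
where $\mathrm T_{d-1}$ is the Chebyshev polynomial. Since $v^2=\tan^2\alpha\,|1+z|^2/|1-z|^2$, the function $|1-z|^{2d}V^2$ is a nonnegative cosine polynomial of degree at most $d$, and it is positive at $z=1$. The Fej\'er--Riesz theorem gives real polynomials $p,q$ of degree at most $d$ and a number $\sigma>0$ such that, on $\mathbb T$,
\[
|q|^2=\sigma^2|1-z|^{2d}(1+a^2V^2),\qquad |p|^2=\sigma^2a^2|1-z|^{2d}V^2 ,
\]
where $q(0)=1$ and $q$ has no zero in $|z|\le1$. The filters $\chi_1=\sigma(1-z)^d/q$ and $\chi_2=p/q$ satisfy $|\chi_1|^2+|\chi_2|^2=1$ on $\mathbb T$. By Jensen's formula,
\[
\lambda^*:=-T\log\sigma^2=T\int_{\mathbb T}\log(1+a^2V^2).
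\]

For $v\ge1$ we have $V\ge v^d$, and the set $\{v\ge2a^{-1/d}\}$ has measure at least $\theta a^{1/d}/2$. Thus
\begin{equation}\label{lam1}
\lambda^*\ge dJa^{1/d}.
\end{equation}
On $\{v\ge1\}$, which has measure $\theta$, we also have $V\ge\frac14\exp(d\operatorname{arccosh}v)$. The integral of $\operatorname{arccosh}v$ over this set is $\frac2\pi\int_0^\alpha\operatorname{arccosh}(\tan\alpha/\tan s)\,ds$. It vanishes as $\alpha\to0$, and its derivative in $\alpha$ is
\[
\frac{2\sec\alpha}\pi\int_0^\alpha\frac{\cos s\,ds}{\sqrt{\sin^2\alpha-\sin^2s}}=\sec\alpha .
\]
It therefore equals $\Gamma(\theta)$, and
\begin{equation}\label{lam2}
\lambda^*\ge2dT\,\Gamma(\theta)-2\theta T\log(4/a).
\end{equation}
Finally, $|V|\le v$ when $v\le1$. Since $\tan s/s$ is increasing,
\begin{equation}\label{tail}
|\chi_2(e^{\mathrm i\omega_j})|\le a(J+1)/|j|\qquad\text{for }|j|>J.
\end{equation}

\emph{Step 2: a nearly white return.} Apply $\chi_1$ and $\chi_2$ to two independent, doubly infinite, standard Gaussian white noises and add the results. The sum is standard white noise. Restrict it to $t=1,\dots,T$ and call it $y^\circ$. Let $\eta_1,\eta_2\in\mathbb R^T$ be the restrictions of the two inputs. The contribution of the presample inputs lies in $\mathcal B_q$, so by (\ref{rank}),
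\[
y^\circ=\chi_1(L)\eta_1+\chi_2(L_\circ)\eta_2+\mathbf b,
\]
where $\mathbf b\in\mathcal B_q$ and $(\mathbf b,\eta_2)$ is independent of $\eta_1$. For a subspace $\mathcal U$ with orthogonal projection $\Pi_{\mathcal U}$, define
\[
\mathbf m=\Pi_{\mathcal U}\Pi_J\chi_2(L_\circ)\eta_2+\mathbf b,\qquad y=\chi_1(L)\eta_1+\mathbf m,\qquad u=\sigma\eta_1 .
\]
Then $y^\circ-y=D\eta_2$, where $D=D_1+D_2$ with
\[
D_1=(I-\Pi_J)\chi_2(L_\circ),\qquad D_2=(I-\Pi_{\mathcal U})\Pi_J\chi_2(L_\circ).
\]
Since $\operatorname{Cov}(y^\circ,\eta_2)=\chi_2(L)$,
\[
\operatorname{Var}(y)-I=DD^\top-\chi_2(L)D^\top-D\chi_2(L)^\top .
\]
By (\ref{tail}), $\|D_1\|\le a$ and $\|\chi_2(L_\circ)D_1^\top\|_F=\|D_1D_1^\top\|_F\le Ca^2\sqrt J$. By (\ref{rank}), $\|\chi_2(L)-\chi_2(L_\circ)\|_F\le2\sqrt d$. The Gaussian Kullback--Leibler formula and Pinsker's inequality give
\begin{equation}\label{tv}
\mathrm{TV}\{\operatorname{law}(y),\mathrm N(0,I)\}\le C\|\operatorname{Var}(y)-I\|_F\le C\big(a^2\sqrt J+a\sqrt d+\|D_2\|_F\big).
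\end{equation}

With $B=q(L)(I-L)^{-d}$ we have
\begin{equation}\label{reg}
y=(I-B)y+B\mathbf m+u .
\end{equation}
Here $I-B$ is strictly lower triangular and $\mathbf m$ is independent of $u$. The space $B\mathcal B_q$ consists of the polynomials in $t$ of degree less than $d$. We will choose predictors that turn (\ref{reg}) into (\ref{model}), with $(\mu,\beta)$ a function of $\mathbf m$. Then $S=\|Q(y-u)\|^2/\sigma^2$.

The vector $y^\circ-u$ is stationary Gaussian with coordinate variance $1-\sigma^2$, and its covariance matrix has norm at most $4$. Also $\E\|D\eta_2\|^2\le Ca^2J+2\|D_2\|_F^2$, while (\ref{lam1}) gives
\[
T(1-\sigma^2)\ge c_0\min(T,\lambda^*)\ge c_0aJ .
\]
Suppose that $a\to0$, $\lambda^*\to\infty$ and $\|D_2\|_F\to0$. Chebyshev's inequality then gives $S=(1+o_p(1))T(\sigma^{-2}-1)$, and hence
\begin{equation}\label{strength}
\Delta=(1+o_p(1))\lambda^* .
\end{equation}

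\emph{Step 3: part (a).} Take $a=1/K$, $J=\lfloor(K-d-1)/2\rfloor$ and $\mathcal U=\operatorname{range}\Pi_J$, so that $D_2=0$. By partial fractions, $B$ maps $\mathcal U$ into the sum of $\mathcal U$ and the polynomials of degree at most $d$. Use as predictors the filtered return $x_{1,t-1}=((I-B)y)_t$, the $2J$ sinusoids with frequencies $\omega_1,\dots,\omega_J$, and the trends $t,\dots,t^{K-1-2J}$.

Under $P_0$ let $y\sim\mathrm N(0,I)$. The feedback then has denominator $(1-z)^d$. Under $\bar P$ let $y$ be as in Step 2. Given $\mathbf m$, the first column of $X$ is $(B^{-1}-I)u+(I-B)\mathbf m$, so Assumption \ref{ass} holds with denominator $q$. The predictors are the same function of $y$ in both cases, so (\ref{tv}) gives $\mathrm{TV}(P_0,\bar P)\to0$. Since $K-d\le\theta T\le K$, inequality (\ref{lam2}) gives
\[
\lambda^*\ge\Lambda-Cd^2-2K\log(4K)=(1-o(1))\Lambda .
\]
Now apply (\ref{strength}).

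\emph{Step 4: part (b).} We may assume $d\le K/4$, because replacing a larger $d$ by $\lfloor K/4\rfloor$ affects only $c_0$. Take $a=\delta K^{-1/4}d^{-1/2}$ and $J=\lfloor(K-2d)/40\rfloor$. Let $\mathcal U$ be the polynomials of degree at most $K-2d$. Taylor expansion of each Fourier vector gives
\[
\|D_2\|_F\le\sqrt{2J+1}\,\frac{(2\pi J)^{40J}}{(40J)!}\to0 .
\]
The vector $B\mathbf m$ is a polynomial of degree at most $K-d$. The matrix $I-B$ is a linear combination of $L^i(I-L)^{-i}$, $1\le i\le d$. We therefore use as predictors the first $d$ iterated sums of $y$ and the first $K-d$ iterated sums of the constant. Define $P_0$ and $\bar P$ as before. The numerical claims follow from (\ref{lam1}), (\ref{tv}) and (\ref{strength}).

It remains to put the models in the stated form. These predictors are the case $h=0$ of
\[
x_t=\iota_{d+1}+\{A_0-h\operatorname{diag}(1,\dots,K)\}x_{t-1}+\iota_1y_t+h\zeta_t,\qquad x_0=0 .
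\]
Here $\iota_i$ is a coordinate vector, the $\zeta_t$ are independent $\mathrm N(0,I_K)$, and $A_0$ has two lower Jordan blocks with eigenvalue one, of sizes $d$ and $K-d$. Use this recursion under both hypotheses, and keep the mixing law of $(\mu,\beta)$.

The null law of $(y,\zeta)$ does not depend on $h$. Under the alternative, its density given $(\mu,\beta)$ is pointwise continuous in $h$, and so is $\Delta$. By Scheff\'e's lemma, the numerical claims persist if $h>0$ is chosen small enough for each $K$.

Under $P_0$ the transition matrix has distinct eigenvalues in $(0,1)$. A fixed affine change of the predictors then gives the diagonal form, and the innovation covariance is nonsingular. Under the alternative the transition matrix is block upper triangular, and $u_t$ enters only the first block. That block is nonrandom, and at $h=0$ its reversed characteristic polynomial is $q$. For small $h$ the system is therefore stable, with feedback of order at most $d$. When $d=1$, the root at $h=0$ is $(1-a\tan\alpha)/(1+a\tan\alpha)\in(0,1)$.
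\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every test has risk at least $1-\mathrm{TV}(P_0,\bar P)-\bar P(\Delta<\lambda)$. The lower bounds thus follow from Theorem \ref{lower}, with $\delta=K^{-1/2}$ in part (b).

For the upper bound in (a), Theorem \ref{upper} controls the size. Lemma \ref{power} with $K'=d$ gives the power, since $d^2=o(\Lambda)$. In (b), reject when $\LR>C_1Kd$ and use Lemma \ref{power} with $K'=K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tratio}]
The upper bound follows from Theorem \ref{upper}, since $\Lambda\sim\pi Kd=o(T)$. In Step 3 of the proof of Theorem \ref{lower}, Lemma \ref{power} gives $\LR\ge(1-o_p(1))\Lambda$ under $\bar P$, and hence under $P_0$. Under $P_0$ we thus have $\|Qy\|^2-\RSS=(1+o_p(1))\Lambda$ and $\RSS/(T-K-1)\xrightarrow{p}1$. The deterministic predictors alone reduce the sum of squares by $O_p(K)=o_p(\Lambda)$. The remaining reduction comes from adding $x_1$.
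\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
The lower bound is Theorem \ref{lower}(b) with $d=1$ and $\delta\to0$ slowly. For the upper bound, take $\sigma=1$, condition on $\xi$, and argue along an arbitrary sequence of models. Terms $O(\cdot)$ and $O_p(\cdot)$ may depend on $l$, but the constants $C$ do not. Note that $K/T\le K^{-1/2}$.

\emph{Step 1: deterministic estimates.} Put $c=T(1-\rho)$ and $G=T^{-1}L(I-\rho L)^{-1}$. Then $X=\Xi+Gu\gamma^\top$ with $\Xi$ and $\gamma$ nonrandom. Let $G_\circ$ be the circulant with symbol zero at $j=0$ and $g_j=e^{\mathrm i\omega_j}/\{T(1-\rho e^{\mathrm i\omega_j})\}$ elsewhere. For $j\ne0$,
\[
h_j:=|g_j|^2=\frac1{c^2+\rho w_j^2}\asymp\frac1{(c+|j|)^2},\qquad
g_j=\Big(c-\frac{w_j^2}{2T}+\mathrm iT\sin\omega_j\Big)h_j .
\]
The range of $(I-\rho L)(G-G_\circ)$ lies in the span of the constant vector and the first coordinate vector. So $G-G_\circ$ has rank at most two. Both matrices have norm at most $C/(1+c)$, and $\tr G=0$. Hence
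\begin{equation}\label{Gfacts}
|\tr G_\circ|\le\frac C{1+c},\qquad \|QG\|_F^2\ge\sum_{|j|\ge2}h_j\ge\frac{c_0}{1+c}.
\end{equation}

Let $M_0$ project off the columns of $\Pi_K$ and the vectors $\Xi v$ with $\gamma^\top v=0$. Let $M_1$ project off the columns of $\Pi_K$, $\Xi$ and $G-G_\circ$. Both are nonrandom and differ from $M$ by matrices of bounded rank. For any one $\bar M$ of these three projections, $\bar M_j\in[0,1]$, $\bar M_j=0$ for $|j|\le K$, and $\sum_j(1-\bar M_j)\le5K$. Define
\[
\tau=-\sum_{j\ne0}\bar M_j\re g_j,\qquad \vartheta=c\sum_{j\ne0}\bar M_jh_j,\qquad \eta=n\sum_{n<|j|\le T/4}\bar M_jh_j ,
\]
and let $\eta_1$ be $\eta$ with $w_j^{-2}$ in place of $h_j$. Comparison of sums with integrals gives
\begin{equation}\label{orders}
\vartheta\asymp\frac c{K+c},\qquad \eta\asymp\frac n{n+c},\qquad \eta_1\asymp1,\qquad c\sum_{|j|>N}h_j\le\frac{Cc}{N+c}.
\end{equation}
The bounded rank differences give $\hat\kappa_n=1/(2\eta_1)+O(1/K)$ for each choice of $\bar M$. From (\ref{Gfacts}) and $|g_j|\le1/c$ we get $|\tau|\le CK/c$.

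If $c\le l^2K$ and $N\le l^3K$, the identity $w_j^2h_j=(1-c^2h_j)/\rho$ and (\ref{Gfacts}) give
\begin{equation}\label{half}
\begin{gathered}
\tau=\tfrac12-\vartheta+O(K^{-1/2}),\\
\sum_{0<|j|\le N}\re g_j=\tfrac12-c\sum_{|j|>N}h_j+O\Big(\frac1{1+c}+K^{-1/2}\Big).
\end{gathered}
\end{equation}
In this range $\vartheta\le\pi/(4\sqrt\rho)<0.8$ for large $K$, since $w_j\ge4|j|$.

\emph{Step 2: size.} Let $\beta=0$. Theorem \ref{upper} covers line 1 of the algorithm. Each $U_N$ has mean zero and variance at most $4N$, so line 2 rejects with probability at most $C/b^2+o(1)$.

For line 4, take $\bar M=M_1$ and $F=I+\kappa W$. The columns of $X$ lie in $\ker M_1+\operatorname{span}(G_\circ u)$. Therefore
\begin{equation}\label{contam}
\|MFu\|^2\ge\|M_1Fu\|^2-\frac{\langle M_1Fu,G_\circ u\rangle^2}{\|M_1G_\circ u\|^2}.
\end{equation}
For bounded nonrandom $\kappa$, the inner product has mean $\kappa\eta-\tau$ and variance at most $C\|M_1G_\circ\|_F^2$. The denominator has mean $\|M_1G_\circ\|_F^2\ge c_0/(K+c)$.

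If $c>\sqrt{nK}$, then $|\tau|/\eta\le C/\sqrt l$. For large $l$ the choice $\kappa=\tau/\eta$ satisfies $|\kappa|\le\hat\kappa_n$ and makes the mean zero.

If $c\le\sqrt{nK}$, then $\eta/(2\eta_1)\ge\frac12-c^2/n^2$. For large $l$ we also have $c^2/n^2\le\min(\vartheta,0.2)$. So (\ref{half}) gives $|\tau|\le\eta/(2\eta_1)+O(K^{-1/2})$. Hence some nonrandom $\kappa$ satisfies $|\kappa|\le\hat\kappa_n$ and $\kappa\eta-\tau=O(K^{-1/2})$.

In both cases the ratio in (\ref{contam}) is $O_p(1)$. Let $A_1$ be $A(\kappa)$ with $M_1$ in place of $M$. Then $\|A_1\|_F^2=O(K)$ and $\tr A_1=\tr A(\kappa)+O(1)$. Since $W$ is antisymmetric, $\tr A_1=O(K)$. It follows that
\[
Z_n(\kappa)\le u^\top A_1u-\hat\sigma^2\tr A_1+O_p(1)=O_p(\sqrt K).
\]
Thus the size tends to zero.

\emph{Step 3: two estimates under the alternative.} Write $f=QX\beta=f_0-aQGu$, where $f_0$ and $a$ are nonrandom, and let $\bar S=\E S$. If $\bar S/\lambda\to0$, then $P(\Delta\ge\lambda)\to0$. When $\bar S>0$, both $S/\bar S$ and $\bar S/S$ are $O_p(1)$. So if $\bar S/K\to\infty$, line 1 rejects with probability tending to one, by Lemma \ref{power}. Passing to subsequences, we may assume $\lambda=O(\bar S)$ and $\bar S=O(K)$. Then
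\begin{equation}\label{abound}
b\sqrt K=o(\bar S^2/K),\qquad a^2\le C(1+c)\bar S ,
\end{equation}
where the second bound uses (\ref{Gfacts}).

For nonrandom $D$ of bounded norm, $u^\top Df$ has variance $O(\bar S)$ and mean $-a\tr(DQG)$. Replacing $QG$ by $G_\circ$ changes the mean by $O\{|a|/(1+c)\}=O(\sqrt K)$. Thus
\begin{equation}\label{cross}
u^\top Df=-a\tr(DG_\circ)+O_p(\sqrt K).
\end{equation}
In particular $u^\top f=O_p(\sqrt K)$ and $\hat\sigma^2=1+O_p(K^{-1/2})$.

From now on we work on the event that line 2 does not reject. Expanding $U_N$ by (\ref{cross}) gives, for any nonrandom choice of $N$ from line 2,
\begin{equation}\label{band}
\|\Pi_Nf\|^2=2a\sum_{0<|j|\le N}\re g_j+O_p(bN/\sqrt K).
\end{equation}

Take $\bar M=M_0$. Since $Mf=0$ and $\ker M_0\subset\ker M$, for any $t\in[0,1]$,
\begin{align*}
\|MFy\|^2&\le\|M_0\{Fu+(\kappa W+tI)f\}\|^2\\
&\le\|M_0Fu\|^2+2\langle M_0Fu,(\kappa W+tI)f\rangle+2\kappa^2\|Wf\|^2+2t^2\|(I-\Pi_K)f\|^2 .
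\end{align*}
Let $\mathrm iv_j$ be the symbol of $W$, so that $|v_j|\le n/(4|j|)$. By (\ref{cross}), the inner product equals
\[
a\Big\{t\tau+(1-t)\kappa\eta-\kappa^2\sum_{j\ne0}\bar M_jv_j^2\re g_j\Big\}+O_p(\sqrt K).
\]
Expand $\|Qy\|^2$ and $\|Wy\|^2$ in the same way. The terms $2\kappa^2\|Wf\|^2$ cancel. The part that is quadratic in $u$ equals $\hat\sigma^2\tr A(\kappa)+O_p(\sqrt K)$, as in Step 2. We obtain
\begin{equation}\label{key}
\begin{split}
Z_n(\kappa)\ge{}&S-2a\{t\tau+(1-t)\kappa\eta\}-2t^2\|(I-\Pi_K)f\|^2\\
&-C|a|\sum_{j\ne0}v_j^2|\re g_j|-O_p(\sqrt K).
\end{split}
\end{equation}
The remainder is uniform over $|\kappa|\le\hat\kappa_n\le C$, because every expanded term is a polynomial of degree at most two in $\kappa$.

\emph{Step 4: the case $c>l^2K$.} Choose $N$ from line 2 with $c/14<N\le c/7$. For $0<|j|\le N$ we have $w_j\le c$, so $\re g_j\ge1/(4c)$. Then (\ref{band}) gives $|a|\le14S+O_p(bc/\sqrt K)$.

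Use (\ref{key}) with $n=lK$ and $t=0$. Both $\eta$ and $\sum v_j^2|\re g_j|$ are at most $Cn/c\le C/l$. For large $l$,
\[
\min_\kappa Z_n(\kappa)\ge S/2-O_p(b\sqrt K).
\]

\emph{Step 5: the case $c\le l^2K$.} Take $n=l^3K$. Then $a=O(K)$ by (\ref{abound}), and $c/n\le C\vartheta/l$ by (\ref{orders}). Using also $|\re g_j|\le ch_j+C/T$, we get
\[
c\sum_{|j|>n}h_j\le\frac{C\vartheta}l,\qquad c\sum_{|j|>K}h_j\le C\vartheta,\qquad \sum_{j\ne0}v_j^2|\re g_j|\le\frac{C\vartheta}l+O(K^{-1/2}).
\]
By (\ref{half}) and (\ref{band}),
\begin{equation}\label{band2}
\|\Pi_Nf\|^2=a\Big(1-2c\sum_{|j|>N}h_j\Big)+O_p(b\sqrt K),\qquad N\in\{K,n\}.
\end{equation}

If $a\le0$, then (\ref{band2}) with $N=n$ forces $|a|=O_p(b\sqrt K)$. Inequality (\ref{key}) with $t=0$ gives $\min_\kappa Z_n(\kappa)\ge S-O_p(b\sqrt K)$.

If $a>0$, then (\ref{band2}) gives, up to terms $O_p(b\sqrt K)$,
\[
S-a\ge-Ca\vartheta/l,\qquad \|(I-\Pi_K)f\|^2\le S-a+Ca\vartheta .
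\]
Moreover $\kappa\eta\le\hat\kappa_n\eta_1/\rho\le\frac12+O(K^{-1/2})$. Substituting these bounds and (\ref{half}) in (\ref{key}) yields
\[
Z_n(\kappa)\ge(1-2t^2)(S-a)+(2t-Ct^2-C/l)\,a\vartheta-O_p(b\sqrt K).
\]
Fix a small absolute $t>0$ and then take $l$ large. It follows that
\[
\min_\kappa Z_n(\kappa)\ge\tfrac12(S-a)_++ta\vartheta-O_p(b\sqrt K).
\]
When $a\le S/2$, the first term is at least $S/4$. When $a>S/2$, inequality (\ref{abound}) gives $1+c\ge c_0S^2/\bar S$, and the right side diverges in probability. By (\ref{orders}), we then have $a\vartheta\ge c_0\min\{S,\,S^3/(\bar SK)\}$.

In every case the leading term of the lower bound is at least of order $\bar S^2/K$ in probability. By (\ref{abound}) this dominates $b\sqrt K$. The probability that neither line 2 nor line 4 rejects therefore tends to zero.
\end{proof}

\end{document}
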